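# How Large Must Groups Be in Saturation Experiments with Non-compliance?

Claude

*Autonomous unpublished manuscript*

## Abstract

DiTraglia, García-Jimeno, O'Keeffe-O'Donovan and Sánchez-Becerra (2023) estimate spillover effects under one-sided non-compliance from $G$ groups of size $n$, and prove asymptotic normality when $G\log G/n\to0$. This paper shows how far that condition can be relaxed. I study their model with Bernoulli offers, positive saturations, equal group sizes, bounded coefficients, complier shares in $[c_L,c_U]\subset(0,1)$, and a Lipschitz basis that satisfies a rank condition. A corrected instrument needs only $G=o(n\log n)$. If the design includes a 100% saturation, there is a basis for which no estimator of the complier or never-taker coefficients is uniformly root-$G$ consistent unless $G=O(n\log n)$. The general condition can therefore be weakened by a factor of $\log^2G$ and no more. Designs with only interior saturations show a phase transition. If the odds ratio of the highest to the lowest saturation is below $(1+c_L)/(1-c_L)$, then $\log G/n\to0$ suffices for every basis. If it is above, some basis requires $n$ to grow as a power of $G$, and the power tends to one as the odds ratio grows. All results concern sequences with $n\to\infty$.

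## 1 Introduction

When subjects in a randomized saturation experiment may refuse treatment, the same saturation produces different take-up rates in different groups. If groups with many compliers also experience different spillovers, a standard instrumental variables regression does not recover average effects. DiTraglia et al. (2023), henceforth DGOS, solve this problem by conditioning on the share of compliers. That share must be estimated group by group. Their estimator is consistent when $\log G/n\to0$, but their normal approximation assumes $G\log G/n\to0$, so each group must have many more members than the experiment has groups. Their simulations, calibrated to Crépon et al. (2013), use 235 groups of 116 people. It is natural to ask whether a better proof or a better estimator could remove the requirement.

I show that the answer depends on the design through one number. Let $s_1$ and $s_J$ be the lowest and highest saturations, let $c_L$ be the smallest possible share of compliers, and define

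$$
\rho_0\equiv\frac{s_1(1-s_J)}{s_J(1-s_1)},\qquad \rho(c)\equiv\frac{1+c}{1-c}\,\rho_0,\qquad \rho\equiv\rho(c_L).\tag{1}
$$

Under the assumptions of Section 2, which include a Lipschitz basis and exclude a 0% saturation, there are three regimes as $G,n\to\infty$.

- **If $\rho>1$**, root-$G$ estimation is possible for every basis when $\log G/n\to0$.
- **If $0<\rho<1$**, there is a basis for which it is impossible when $n\le G^\kappa$, for some $\kappa>0$. Any positive $\kappa<1-\pi^2\rho/4$ will do. It is possible for every basis when $n\ge G^{\kappa'}$ with $\kappa'>1/(1+\rho_0)$.
- **If $\rho=0$**, so that the design has a 100% saturation, it is possible for every basis if and only if $G=O(n\log n)$. This case concerns averages for compliers and never-takers.

The lower bounds are minimax statements that cover all estimators. They use a fixed basis with kinks, and say nothing against the linear specification that DGOS take to the data. A small departure from linearity is enough to cause trouble, however. With two saturations, I show that capping a linear spillover can already rule out the root-$G$ rate.

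The closest earlier work is DGOS, which contains no lower bound, and I know of no later one for their model. Kang and Imbens (2016), Imai et al. (2021) and Vazquez-Bare (2023) study other estimands under interference and non-compliance. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop design-based minimax theory under interference, whereas the obstacle here is latent compliance. The complier shares are incidental parameters, and smooth panel models allow bias corrections for such parameters (Hahn and Newey, 2004; Dhaene and Weidner, 2023). The results below limit what any such correction can achieve here.

The methods draw on the literature on mixtures. Vinayak et al. (2019) obtain the rate $(n\log G)^{-1/2}$ for a binomial mixing distribution in Wasserstein distance, over a range of $(G,n)$, and Lee and Kennedy (2026) treat smooth mixing densities. My proof for $\rho=0$ adapts the moment-matching idea of the former. For $0<\rho<1$, I use the duality between two-point bounds and linear estimators (Donoho and Liu, 1991; Polyanskiy and Wu, 2021). Polyanskiy et al. (2017) combine such a duality with complex analysis to find a phase transition in population recovery. The transition here comes from a local form of the uncertainty principle of Hardy (1933). The two new instruments build on inverse sampling (Haldane, 1945) and deconvolution kernels (Stefanski and Carroll, 1990).

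Section 2 sets out the model, Section 3 states the lower bounds, and Section 4 constructs the estimators. Section 5 evaluates the results for several designs and Section 6 concludes. All proofs are in the appendix.

## 2 Notation and Assumptions

We observe $G$ iid groups of size $n$. Write $m\equiv n-1$ and omit the group subscript where possible. A group has saturation $S$. Its member $i$ has offer $Z_i$, complier indicator $C_i$, take-up $D_i$ and outcome $Y_i$. Bars denote averages over the $m$ neighbors of $i$.

**Assumption 1 (Design).** $S$ has a fixed, known distribution with support $0<s_1<\dots<s_J\le1$, where $J\ge2$. Given $S$, offers are iid Bernoulli$(S)$. The saturation and offers are independent of the group's compliance types and coefficients.

**Assumption 2 (Model).** Group members are exchangeable, $D_i=C_iZ_i$, and

$$
Y_i=\mathbf f(\bar D_i)'\left[(1-D_i)\theta_i+D_i\psi_i\right],\qquad \|\theta_i\|,\|\psi_i\|\le1 .
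$$

For known constants $0<c_L<c_U<1$, we have $c_L\le\bar C_i\le c_U$.

**Assumption 3 (Basis).** The function $\mathbf f\colon[0,1]\to\mathbb R^K$ is known, fixed and Lipschitz. For every $c\in[c_L/2,1]$, the vectors $\mathbf f(cs_1),\dots,\mathbf f(cs_J)$ span $\mathbb R^K$.

These assumptions specialize the setting of Section 4 of DGOS. For large $n$, Assumption 3 yields their regularity condition (their Assumption 8) for the matrix $\mathbf Q_1$, and also for $\mathbf Q_0$ and $\mathbf Q$ when $s_J<1$. The lower bounds therefore do not come from weak instruments.

The effects identified by DGOS are built from three vectors of the form $\vartheta=\mathbb E[H_ib_i]/\mathbb E[H_i]$.

| Target $\vartheta$ | $H_i$ | $b_i$ | Offer $z$ | $h(c)$ |
|---|---|---|---|---|
| $\mathbb E[\psi_i\mid C_i=1]$ | $C_i$ | $\psi_i$ | 1 | $c$ |
| $\mathbb E[\theta_i\mid C_i=0]$ | $1-C_i$ | $\theta_i$ | 1 | $1-c$ |
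| $\mathbb E[\theta_i]$ | $1$ | $\theta_i$ | 0 | $1$ |

Here $h(c)$ is the mean of $H_i$ in a group whose share of compliers is $c$. The indicator $A_i\equiv\mathbb 1\{Z_i=z\}H_i$ is observed, and $Y_i=\mathbf f(\bar D_i)'b_i$ whenever $A_i=1$. **All results hold for each of the three targets if $s_J<1$, and for the first two if $s_J=1$.**

Define the minimax error $\mathcal R(G,n)$ as the infimum of those $r>0$ for which some estimator satisfies

$$
\mathbb P\big(\|\widehat\vartheta-\vartheta\|\ge r\big)\le1/5
$$

under every distribution allowed by Assumptions 1–2. Root-$G$ estimation is *possible* along a sequence $G,n\to\infty$ if $\sqrt G\,\mathcal R(G,n)$ stays bounded. Constants implicit in $\lesssim$, $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $G$, $n$ or the unknown distribution. Throughout, $n$ is taken sufficiently large.

## 3 Lower Bounds

### 3.1 Matching the Noise across Saturations

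A heuristic explains the form of (1). In a group with saturation $s$ and complier share $c$, the ratio $\bar D_i/s$ measures $c$ with an error of variance $c(1-s)/(sm)$. A fraction $c$ of this variance comes from *how many* neighbors receive offers. The rest comes from *which* neighbors receive them.

The first component is observed, so we can change its distribution by reweighting. We can shrink it almost to zero, or inflate it. But Gaussian importance weights have finite variance only if the variance is less than doubled. The attainable error variances, multiplied by $m$, therefore lie between

$$
\sigma_s^2(c)\equiv c(1-c)\frac{1-s}{s}\qquad\text{and}\qquad V_s(c)\equiv c(1+c)\frac{1-s}{s}.
$$

Separating the coefficients requires comparisons across saturations. When $\mathbf f$ is not smooth, the measurement error drops out of these comparisons if it can be given the same distribution at each saturation. The attainable ranges overlap exactly when $V_{s_J}(c)/\sigma^2_{s_1}(c)=\rho(c)$ exceeds one. The theorems below show that no other estimator can make up for a lack of overlap.

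### 3.2 A Staircase Basis

Choose $0<\delta<c_U-c_L$ with $4J\delta<c_L\min_j(s_{j+1}-s_j)$, and an integer $\ell_0$ with $2^{-\ell_0}\le\delta/2$. Define *flat zones* $[s_jc_L-\delta,\,s_jc_L+\delta]$ for $1\le j\le J$. Inside the last zone, place *ramps*

$$
[y_\ell,\;y_\ell+4^{-\ell}],\qquad y_\ell\equiv s_Jc_L+2^{-\ell},\qquad \ell\ge\ell_0 .
$$

Let $\phi$ be the Lipschitz function with $\phi(0)=0$ whose slope is one on the ramps and outside the zones, and zero elsewhere. The *staircase basis* is

$$
\mathbf f=(1,\phi,\dots,\phi^{J-1})'.\tag{2}
$$

The zones have total length at most $2J\delta$, so $\phi(cs_1)<\dots<\phi(cs_J)$ for every $c\ge c_L/2$. Assumption 3 then follows from the Vandermonde determinant.

**Theorem 1.** *Suppose that $s_J=1$, and use the basis (2). Under Assumptions 1–2, as $G,n\to\infty$,*

1. *$\mathcal R(G,n)\asymp G^{-1/2}+(n\log n)^{-1/2}$ whenever $G\le n^a$ for some fixed $a$;*
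2. *root-$G$ estimation is possible if and only if $G=O(n\log n)$.*

At a 100% saturation there is no sampling noise to smooth out the kinks of $\phi$. With interior saturations every kink is smoothed, and one might expect the problem to disappear. It persists whenever $\rho<1$.

**Theorem 2.** *Suppose that $0<\rho<1$, and use the basis (2). Under Assumptions 1–2 there is a finite $a_0$ with the following property. For each $a>a_0$ there is an $\eta>0$ such that*

$$
\mathcal R(G,n)\ge n^{\eta}\,G^{-1/2}\qquad\text{for all large }n\text{ and all }G\ge n^a .
$$

*If $\rho<4/\pi^2$, we may take $a_0=(1-\pi^2\rho/4)^{-1}$.*

### 3.3 A Capped Linear Model

The staircase is built to produce a polynomial loss. The root-$G$ rate also fails in a much simpler model, where spillovers are linear until take-up reaches a known ceiling.

**Theorem 3.** *Let $J=2$ and $s_2<1$. Take $c_0\in(c_L,c_U)$ with $c_0s_2>s_1$ and $\rho(c_0)<1$. The basis $\mathbf f(x)=(1,\min\{x,c_0s_2\})'$ satisfies Assumption 3. Under Assumptions 1–2 there is a finite $a$ such that $\mathcal R(G,n)\gtrsim\sqrt{\log n/G}$ for all large $n$ and all $G\ge n^a$.*

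For example, the theorem applies with saturations of 25% and 75%, a ceiling at 30% take-up, and $c_L<0.4<c_U$.

## 4 Estimation and Inference

Let $M_i$ and $T_i$ count the neighbors of $i$ who are offered treatment and who take it up. Given an instrument $\mathcal Z_i=\mathcal Z(S,M_i,T_i)\in\mathbb R^K$, consider

$$
\widehat\vartheta\equiv\Big(\sum_{g,i}A_{ig}\mathcal Z_{ig}\mathbf f(\bar D_{ig})'\Big)^{+}\sum_{g,i}A_{ig}\mathcal Z_{ig}Y_{ig},\tag{3}
$$

where $+$ denotes the Moore–Penrose inverse. In this section $\mathbb E_k$ conditions on $Z_i=z$ and on $i$ having $k\in[c_Lm,c_Um]$ complier neighbors. I drop the subscript $i$.

The infeasible estimator of DGOS is (3) with $\mathcal Z^*\equiv Q_k^{-1}\mathbf f(T/m)$, where $Q_k\equiv\mathbb E_k[\mathbf f(T/m)\mathbf f(T/m)']$. For a feasible instrument, define

$$
B_n\equiv\max_k\big\|\mathbb E_k[\mathcal Z\,\mathbf f(T/m)']-\mathbb I\big\| .
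$$

**Lemma 1.** *Suppose that Assumptions 1–3 hold, that $B_n\to0$, and that $\|\mathcal Z\|^2$ is uniformly integrable over $(k,n)$. Let $\xi_g\equiv(n\,\mathbb E[A_i])^{-1}\sum_iA_{ig}\mathcal Z_{ig}\mathbf f(\bar D_{ig})'(b_{ig}-\vartheta)$. Along any sequence of distributions,*

$$
\widehat\vartheta-\vartheta=\frac1G\sum_g(\xi_g-\mathbb E\xi_g)+O_{\mathbb P}(B_n)+o_{\mathbb P}(G^{-1/2}).
$$

*Hence $\mathcal R(G,n)\lesssim G^{-1/2}+B_n$. If $\sqrt GB_n\to0$ and $\operatorname{Var}(\xi_g)\to\Sigma$, then $\sqrt G(\widehat\vartheta-\vartheta)\to_dN(0,\Sigma)$.*

### 4.1 An Inverse-Sampling Instrument

Suppose that $\rho>1$. Choose $s_0\in(0,s_1)$ and $c_-\in(c_L/2,c_L)$ so that the inequality $\rho>1$ survives when $(s_0,c_-)$ replaces $(s_1,c_L)$.

List a person's neighbors in random order, with those offered treatment first. Let $T(r)$ count the compliers among the first $r$, and let $\tau(t)\equiv\min\{r:T(r)=t\}$, with $\min\emptyset=\infty$. Put $r_0\equiv\lfloor s_0m\rfloor$, and draw $W$ independently and uniformly from $\{1,\dots,\lceil\sqrt m\rceil\}$. Define

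$$
\tilde c\equiv\frac{T(r_0)}{r_0},\qquad t_j\equiv\lceil s_jm\tilde c\rceil+W,\qquad
\mathbf a_j\equiv\Big(\sum_{l=1}^J\mathbf f(t_l/m)\mathbf f(t_l/m)'\Big)^{-1}\mathbf f(t_j/m),
$$

setting $\mathbf a_j=0$ if $\tilde c<c_-$. Let $q(r)\equiv\mathbb P(M=r\mid Z_i=z)$, which is known from the design. For a small $\gamma\in(0,s_1-s_0)$, let $I_j\equiv\{r:|r-s_jm|\le\gamma m\}$. The instrument is

$$
\mathcal Z\equiv\frac1{q(M)}\sum_{j=1}^J\mathbb 1\{M\in I_j\}\;\mathbb E\big[\mathbf a_j\mathbb 1\{\tau(t_j)=M\}\,\big|\,M,T\big].\tag{4}
$$

The expectation involves only $W$ and a uniformly random ordering of the $M$ offered neighbors, $T$ of whom are compliers. It can therefore be computed without knowing $k$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\rho>1$. For sufficiently small $\gamma$, the instrument (4) satisfies the conditions of Lemma 1 with $B_n=e^{-\Omega(n)}$. In particular, $\sqrt GB_n\to0$ whenever $\log G/n\to0$.*

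Theorems 2 and 4 together place the phase transition at $\rho=1$.

### 4.2 An Instrument for Every Design

Let $\mu_j\equiv\mathbb P(S=s_j\mid Z_i=z)$ and $v_j\equiv(1-s_j)/(4s_jm)$. Define $\widehat u\equiv\sqrt{T/(Sm)}$ and $\Phi_j(u)\equiv(\mathbf f\mathbf f')(\min\{s_ju^2,1\})$.

Fix $\varepsilon\in(0,1/2)$ and a smooth even function $\chi$ that equals one when $x^2\le1-2\varepsilon$ and zero when $x^2\ge1-\varepsilon$. Let $\mathcal K_{jl}$ be the kernel whose Fourier transform at frequency $x$ is

$$
\exp\{(v_l-v_j)x^2/2\}\;\chi\big(x\sqrt{v_1/\log m}\big).
$$

When $S=s_l$, set

$$
\widehat Q\equiv\sum_j\mu_j(\Phi_j*\mathcal K_{jl})(\widehat u),\qquad
\widehat F\equiv\Big(\sum_j\mu_j\Phi_j(u^\dagger)\Big)^{-1},\qquad
\mathcal Z\equiv(2\widehat F-\widehat F\widehat Q\widehat F)\,\mathbf f(T/m),\tag{5}
$$

where $u^\dagger$ is $\widehat u$ truncated to $[\sqrt{c_L},\sqrt{c_U}]$. This is one Newton step from a plug-in inverse towards the inverse of a deconvolved estimate of $Q_k$.

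**Theorem 5.** *Under Assumptions 1–3, the instrument (5) satisfies the conditions of Lemma 1 with*

$$
B_n\lesssim\min\big\{(n\log n)^{-1/2},\;n^{-(1+\rho_0)/2+\varepsilon}\big\}.
$$

*If $G=o(n\log n)$ or $G=o(n^{1+\rho_0-2\varepsilon})$, then $\widehat\vartheta$ differs from the infeasible estimator by $o_{\mathbb P}(G^{-1/2})$.*

Thus $n\gg G/\log G$ can replace the condition $n\gg G\log G$ of DGOS. By Theorem 1, no condition that allows $n\to\infty$ with $n=o(G/\log G)$ can cover all designs and bases.

## 5 Application: Choosing the Saturations

Take-up in Crépon et al. (2013) was 35%. The table evaluates the results at $c_L=0.35$, an optimistic lower bound for such a population.

| Lowest and highest saturation | $\rho$ | Root-$G$ impossible for some basis | Root-$G$ possible for every basis |
|---|---|---|---|
| 1/3 and 1/2 | 1.04 | not addressed | $\log G/n\to0$ |
| 25% and 75% | 0.23 | $n\le G^{0.43}$ | $n\ge G^{0.91}$ |
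| 10% and 90% | 0.026 | $n\le G^{0.93}$ | $n\ge G^{0.99}$ |
| 25% and 100% | 0 | $n=o(G/\log G)$ | $n\gtrsim G/\log G$ |

Widely spaced saturations give more variation in take-up, which is usually desirable. The table shows a cost of wide spacing when the outcome model is not smooth. These comparisons concern rates, and do not rank designs at any given sample size.

## 6 Conclusion

The large-group condition of DGOS is within a factor of $\log^2G$ of the best condition that covers all designs and Lipschitz bases considered here. For interior designs, the required group size changes from polynomial to at most logarithmic in $G$ as $\rho$ crosses one. I have not settled the boundary case $\rho=1$. For $0<\rho<1$, I have only bounded the critical power of $G$: it is positive and lies between $1-\pi^2\rho/4$ and $1/(1+\rho_0)$. Designs with a 0% saturation or a fixed number of offers need a separate analysis.

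## Appendix A: Proofs

### A.1 Reduction to a Linear Problem

In Sections A.1–A.4, counts refer to the whole group. Thus $k$ is the number of compliers, $T$ the number treated, and $U$ the number who refuse an offer. Call $k$ *admissible* if $c_Lm+1\le k\le c_Um$. Given $k$ and $S=s$, the pair $(T,U)$ has mass function

$$
p_k(t,u)=\binom kt\binom{n-k}u s^{t+u}(1-s)^{n-t-u}.\tag{A.1}
$$

Write $X\equiv(S,T,U)$, and let $\mathbb E_k$ condition on $k$ alone. Let $d(T)$ equal $(T-1)/m$ for the first target and $T/m$ for the other two, truncated to $[0,1]$. Put $\mathbf f_X\equiv\mathbf f(d(T))$. The bases of Section 3 have $K=J\ge2$ and first entry one. Let $e_K$ be the last unit vector.

**Lemma A.1.** *Let $(k,\mathbf u)$ be random, with $k$ admissible and $\mathbf u$ in the unit ball of $\mathbb R^K$. Draw $X$ given $k$, and define*

$$
\Delta\equiv\mathbb E[h(k/n)\,\mathbf u'e_K],\qquad\Gamma\equiv\mathbb E\big[(\mathbb E[\mathbf u'\mathbf f_X\mid X])^2\big].
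$$

*Then $\mathcal R(G,n)\ge\frac{|\Delta|}{2K}\min\{1,(G\Gamma)^{-1/2}\}$.*

*Proof.* By shrinking $\mathbf u$, it suffices to treat the case $G\Gamma\le1$. Draw $(k,\mathbf u)$, select the $k$ compliers uniformly, and draw $b$ on the unit sphere. Under $\mathbb P_0$, $b$ is uniform and independent of everything else. Under $\mathbb P_1$, it has density $1+\mathbf u'b$ relative to the uniform law. Give every member $(\theta_i,\psi_i)=(0,b)$ for the first target, and $(b,0)$ otherwise.

Both distributions satisfy Assumption 2. Their targets are $0$ and $\mathbb E[h(k/n)\mathbf u]/(K\,\mathbb E[h(k/n)])$, which are at least $|\Delta|/K$ apart.

Each outcome equals either zero or $Y^*\equiv\mathbf f_X'b$, according to the member's treatment status. The group's data can therefore be generated from $(X,Y^*)$ by a random relabeling that is the same under both distributions. By spherical symmetry, $\mathbb E_0[b\mid X,Y^*]=\mathbf f_XY^*/\|\mathbf f_X\|^2$. So the likelihood ratio of $(X,Y^*)$ is

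$$
1+\mathbb E[\mathbf u'\mathbf f_X\mid X]\;Y^*/\|\mathbf f_X\|^2 .
$$

Since $\mathbb E_0[Y^{*2}\mid X]=\|\mathbf f_X\|^2/K$ and $\|\mathbf f_X\|\ge1$, the $\chi^2$ divergence for one group is at most $\Gamma/K\le1/(2G)$. The total variation distance for $G$ groups is then at most $\frac12(e^{1/2}-1)^{1/2}<0.41$. At radius $|\Delta|/(2K)$, the two error probabilities of any estimator sum to more than $0.59$, so one exceeds $1/5$. ∎

Call a function $w(X)$ *$(\lambda,a)$-good* if, for every admissible $k$,

$$
\mathbb E_k[w^2]\le\lambda^2,\qquad\big\|\mathbb E_k[w\,\mathbf f_X]-h(k/n)e_K\big\|\le\omega\equiv\lambda n^{-a/2}.\tag{A.2}
$$

The next lemma adapts the duality argument of Polyanskiy and Wu (2021).

**Lemma A.2.** *If no $(\lambda,a)$-good function exists, then $\mathcal R(G,n)\ge\lambda/(2K\sqrt G)$ for all $G\ge n^a$.*

*Proof.* For a law $\Pi$ of $(k,\mathbf u)$, set

$$
\mathcal L(w,\Pi)\equiv\mathbb E\big[\mathbf u'\{h(k/n)e_K-w\mathbf f_X\}+(\omega/\lambda^2)w^2\big].
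$$

By hypothesis, $\max_\Pi\mathcal L(w,\Pi)\ge\omega$ for every $w$. The function $\mathcal L$ is convex in $w$. It is affine and continuous in $\Pi$, which ranges over a weakly compact convex set. The minimax theorem of Fan (1953) therefore gives a $\Pi$ with

$$
\omega\le\inf_w\mathcal L(w,\Pi)=\Delta-\lambda^2\Gamma/(4\omega).
$$

Thus $\Delta\ge\max\{\omega,\lambda\sqrt\Gamma\}$. Apply Lemma A.1, noting that $\omega\ge\lambda/\sqrt G$. ∎

### A.2 Proof of Theorem 1

The upper bounds follow from Theorem 5 and Lemma 1. Taking $\mathbf u=e_K$ in Lemma A.1 gives $\mathcal R\gtrsim G^{-1/2}$. For each fixed $a\ge1$, I construct a law of $(k,\mathbf u)$ with

$$
\Gamma\le n^{-a},\qquad|\Delta|\gtrsim(n\log n)^{-1/2}.\tag{A.3}
$$

This proves part 1. With $a=2$, it also gives $\sqrt G\,\mathcal R\gtrsim\min\{\sqrt G,n\}/\sqrt{n\log n}$ for all $G$, which proves part 2.

**Step 1: A signed measure.** Let $r\equiv\lceil a\log n\rceil$, and define real symmetric weights $\nu_l$, $|l|\le2r$, by

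$$
\sum_l\nu_le^{ilx}=\widehat\nu(x)\equiv\sum_{j=r}^{2r}\Big(\frac j{2r}-\frac12\Big)\binom{2r}j\sin^{2j}(x/2)\cos^{4r-2j}(x/2).
$$

This is the Bernstein polynomial of $(\,\cdot-\frac12)_+$ evaluated at $\sin^2(x/2)$. Hence $0\le\widehat\nu\le\frac12$ and $|\widehat\nu'|\le\frac12$. Parseval's identity and Cauchy–Schwarz give $\sum_l|\nu_l|\le2$. Also $\sum_l\nu_l=\sum_ll\nu_l=0$.

By Jensen's inequality, $\widehat\nu(x)\ge(\sin^2(x/2)-\frac12)_+$. Fejér's identity $2\pi|l|=\int_{-\pi}^\pi\frac{1-\cos lx}{1-\cos x}\,dx$ then gives

$$
-\sum_ll_+\nu_l=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\widehat\nu(x)}{1-\cos x}\,dx\gtrsim1.\tag{A.4}
$$

**Step 2: The measure is nearly invisible at $s_1$.** Let $y\equiv y_{\ell_0}\in(c_L,c_U)$. For a small constant $\varepsilon$, set $D\equiv\lfloor\varepsilon\sqrt{n/r}\rfloor$ and $k_l\equiv\lfloor my\rfloor+lD$. These values are admissible.

Factoring out $\sin^{2r}(x/2)$ writes $\widehat\nu$ as $|1-e^{ix}|^{2r}$ times a trigonometric polynomial whose absolute coefficients sum to at most one. A difference of order $2r$ with step $D$ is a sum of $D^{2r}$ such differences with step one. Hence

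$$
\Big\|\sum_l\nu_lp_{k_l}\Big\|_1\le D^{2r}\max_k\|\nabla^{2r}p_k\|_1,
$$

where $\nabla$ is the forward difference in $k$ and $k$ ranges over $[k_{-2r},k_{2r}]$.

With $\alpha\equiv1-s_1+s_1z_1$ and $\beta\equiv1-s_1+s_1z_2$, the generating function of $\nabla^{2r}p_k$ is $(\alpha-\beta)^{2r}\alpha^k\beta^{n-k-2r}$. For a suitable integer $L\asymp n/r$, this equals $[(\alpha-\beta)\alpha^L\beta^L]^{2r}$ times a probability generating function. Binomial laws are unimodal, so the coefficients of $(z_1-1)\alpha^L$ and of $(z_2-1)\beta^L$ have absolute sum $O(L^{-1/2})$. The same bound follows for $(\alpha-\beta)\alpha^L\beta^L$. For small $\varepsilon$ we obtain, at saturation $s_1$,

$$
\Big\|\sum_l\nu_lp_{k_l}\Big\|_1\le\{O(D/\sqrt L)\}^{2r}\le e^{-2r}\le n^{-2a}.\tag{A.5}
$$

**Step 3: The law of $(k,\mathbf u)$.** Put $x_j\equiv\phi(s_jc_L)$ for $j<J$, and $\phi_l\equiv\phi(d(k_l))=\phi(y)+l_+D/m+O(1/n)$. Define

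$$
P_l(v)\equiv\frac{v-\phi_l}{x_1-\phi_l}\prod_{1<j<J}(v-x_j).
$$

With probability $|\nu_l|/2$, let $k=k_l$ and let $\mathbf u$ be the coefficient vector of $\varepsilon_0\operatorname{sign}(\nu_l)P_l$. The constant $\varepsilon_0>0$ is chosen so that $\|\mathbf u\|\le1$. With the remaining probability, let $k=k_0$ and $\mathbf u=0$.

If $S=1$, then $T=k$ and $\mathbf u'\mathbf f_X=0$. If $S=s_j<1$, then $\phi(d(T))=x_j$ except with probability $e^{-\Omega(n)}$. Now $P_l(x_j)=0$ for $1<j<J$, while $P_l(x_1)$ does not depend on $l$. By (A.5),

$$
\Gamma\lesssim\mathbb E\big|\mathbb E[\mathbf u'\mathbf f_X\mid X]\big|\lesssim n^{-2a}+e^{-\Omega(n)} .
$$

Finally, $\Delta=\frac{\varepsilon_0}2\sum_l\nu_l\,h(k_l/n)/(x_1-\phi_l)$. In a Taylor expansion, the terms that are constant or linear in $l$ cancel, leaving

$$
\Delta=\frac{\varepsilon_0\,h(y)}{2\{x_1-\phi(y)\}^2}\cdot\frac Dm\sum_ll_+\nu_l+O(r/n).
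$$

Since $D/m\asymp(n\log n)^{-1/2}$, (A.4) yields (A.3). ∎

### A.3 Two Analytic Lemmas

Let $k_*$ be integers with $k_*/n\to c\in(0,1)$, and write $k=k_*+x\sqrt n$. Call $k$ *local* if $|x|\le2\log n$, and call $x$ a *lattice point* if $k$ is an integer. At a saturation $s\in(0,1)$, call $(t,u)$ *typical* if $|t-sk_*|$ and $|u-s(n-k_*)|$ are both at most $n^{3/5}$. By Hoeffding's inequality, atypical pairs have probability $e^{-\Omega(n^{1/5})}$ under every local $k$.

Expression (A.1) is a polynomial in $k$, so it extends to complex $k$. Write $\zeta=x+iy$.

**Lemma A.3.** *Suppose that $w(t,u)$ vanishes on atypical pairs and that $\sum w^2p_k\le1$ for every local integer $k$. Fix $0<\sigma^2<\sigma_s^2(c)$ and $V>V_s(c)$. For $|x|\le2\log n$:*

1. *$\big|\sum w\,p_{k_*+\zeta\sqrt n}\big|\lesssim e^{y^2/(2\sigma^2)}$.*
2. *At lattice points with $\pm x\ge0$, we have $\sum|w|\,\mathbb 1\{\pm(t-sk_*)\le2\sqrt n\}\,p_k\lesssim e^{-x^2/(2V)}$.*

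*Proof.* For typical $(t,u)$ and real $\kappa$ within $4\sqrt n\log n$ of $k_*$,

$$
\begin{aligned}
\mathcal I(\kappa)&\equiv-\partial_\kappa^2\log p_\kappa(t,u)=\sum_{j<t}\frac1{(\kappa-j)^2}+\sum_{j<u}\frac1{(n-\kappa-j)^2}\\
&\le\frac1{\kappa-t}-\frac1\kappa+\frac1{n-\kappa-u}-\frac1{n-\kappa}=\frac{1+o(1)}{n\sigma_s^2(c)}.
\end{aligned}\tag{A.6}
$$

*Part 1.* Applying $|1+iv|\le e^{v^2/2}$ to each linear factor of (A.1) gives $|p_{\kappa+iy\sqrt n}|\le p_\kappa\exp\{ny^2\mathcal I(\kappa)/2\}$. Moving $\kappa$ to an adjacent local integer multiplies each of at most $n$ factors by $1+O(1/n)$. This changes $p_\kappa$ by a bounded factor. At that integer, $\sum|w|p_k\le1$.

*Part 2.* Take $x\ge0$; the other case is symmetric. Let $D\equiv\lfloor\frac{1-c}{1+c}x\sqrt n\rfloor$. By (A.6), on typical pairs,

$$
p_k^2\le p_{k-D}\,p_{k+D}\exp\Big\{\frac{(1+o(1))D^2}{n\sigma_s^2(c)}\Big\}.
$$

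The integer $k-D$ is local. Cauchy–Schwarz therefore bounds the sum in part 2 by

$$
\exp\Big\{\frac{(1+o(1))D^2}{2n\sigma_s^2(c)}\Big\}\;\mathbb P_{k+D}\big(T\le sk_*+2\sqrt n\big)^{1/2}.
$$

Under $k+D$, the mean of $T$ exceeds this threshold by at least $(2sx/(1+c)-3)\sqrt n$, and its variance is $(1+o(1))cs(1-s)n$. By Bernstein's inequality, the logarithm of the bound is at most

$$
\frac{x^2}{2\sigma_s^2(c)}\cdot\frac{(1-c)^2-2(1-c)+o(1)}{(1+c)^2}+O(x)=-\frac{(1+o(1))x^2}{2V_s(c)}+O(x).
$$

The claim follows because $V>V_s(c)$. ∎

The next lemma is the local uncertainty principle. Its proof uses harmonic majorants of Phragmén–Lindelöf type. The one in part 2 is standard for functions of exponential type (Koosis, 1988).

**Lemma A.4.** *Fix $0<V<\sigma^2$ and $a>1$, and put $\varrho\equiv V/\sigma^2$. Let $g_n$ be holomorphic on $|\zeta|\le\log n$ and real on the real axis, with $|g_n(\zeta)|\lesssim\sqrt n\,e^{y^2/(2\sigma^2)}$. Consider the bound*

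$$
|g_n(x)|\lesssim e^{-x^2/(2V)}+n^{-(a-1)/2}.\tag{A.7}
$$

*In each case below, the conclusion holds for real $|x|\le\eta\sqrt{\log n}$, where $\eta>0$ depends only on $(V,\sigma^2,a)$.*

1. *If $a$ exceeds a constant that depends only on $\varrho$, and (A.7) holds at the non-negative lattice points, then $|g_n(x)|\lesssim n^{-1/2}$.*
2. *If $(a-1)/a>\pi^2\varrho/4$, and (A.7) holds at all lattice points, then $|g_n(x)|\lesssim n^{-\eta}$.*

*Proof.* First extend (A.7) to real $x$ with $|x|\le\frac12\log n$, taking $x\ge0$ in part 1. Interpolate $g_n$ at the $j\equiv\lceil a\rceil$ lattice points immediately to the right of $x$. The Lagrange weights at $x$ are bounded. Cauchy's estimate gives $|g_n^{(j)}|\lesssim\sqrt n$, so the remainder is $O(n^{(1-j)/2})$. This proves the extension.

Divide $g_n$ by a suitable constant, and define the subharmonic function

$$
v(\zeta)\equiv\frac2{\log n}\log\big|g_n\big(\sqrt{V\log n}\,\zeta\big)\big| .
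$$

Put $R\equiv\sqrt{a-1}$. On any fixed bounded set, for large $n$,

$$
v(\zeta)\le1+\varrho y^2,\qquad v(x)\le-\min\{x^2,R^2\},
$$

where the second bound is restricted to $x\ge0$ in part 1.

*Part 1.* Let $v_1(\zeta)\equiv(v(R\zeta)-1)/R^2$. Then $v_1\le\varrho y^2$ on the unit disc and $v_1(x)\le-x^2$ on $[0,1]$. On the part of the disc in the first quadrant, consider the bounded harmonic function

$$
\Psi(\zeta)\equiv-\operatorname{Re}\zeta^2+\frac{2(1-\varrho)}\pi\operatorname{Im}(\zeta^2\log\zeta)+\frac6\pi\arg\frac{1+\zeta^2}{1-\zeta^2}.
$$

It equals $-x^2$ on the real edge and $\varrho y^2$ on the imaginary edge, and it is at least one on the arc. The maximum principle, which allows finitely many exceptional boundary points, gives $v_1\le\Psi$. For $r\le\frac12$ and $0\le\varphi\le\pi/2$, this implies

$$
v_1(re^{i\varphi})\le r^2\Big\{8-\frac{2(1-\varrho)}\pi\sin(2\varphi)\log\frac1r\Big\}.
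$$

On the rest of this circle, $v_1\le8r^2$. The Poisson kernel of the circle is at least $1/3$ at points with $|\zeta|\le r/2$. At such points,

$$
v_1(\zeta)\le r^2\Big\{8-\frac{1-\varrho}{3\pi^2}\log\frac1r\Big\}\le-r^2,
$$

provided that $r=r(\varrho)$ is small. If $R^2\ge2/r^2$, then $v\le-1$ on $|\zeta|\le rR/2$, as required.

*Part 2.* On the upper half-plane let

$$
\Psi(\zeta)\equiv\frac1\pi\int\frac{y\min\{t^2,R^2\}}{(x-t)^2+y^2}\,dt\in[0,R^2].
$$

Set $y_0\equiv\sqrt{a/\varrho}$, and consider $v+\Psi-2\sqrt{a\varrho}\,y$ on the rectangle $[-L,L]\times[0,y_0]$. It is non-positive on the bottom edge. On the top edge it is at most $(1+a)+(a-1)-2a=0$. On the sides it is at most $2a$. By the maximum principle, it is bounded by the harmonic function $2a(x^2+y_0^2-y^2)/L^2$.

Fatou's lemma gives $\liminf_{\zeta\to0}\Psi(\zeta)/y\ge4R/\pi$. The hypothesis on $a$ says precisely that $4R/\pi>2\sqrt{a\varrho}$. Since $v(\bar\zeta)=v(\zeta)$, there are $r,\epsilon>0$, not depending on $L$, such that $v\le-\epsilon|y|+O(L^{-2})$ on $|\zeta|=r$. Poisson's inequality now gives $v\le-2\epsilon r/(3\pi)+O(L^{-2})$ on $|\zeta|\le r/2$. Choose $L$ large. ∎

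### A.4 Proofs of Theorems 2 and 3

In both proofs, $w$ is a $(\lambda,a)$-good function with $\lambda\ge1$, and implicit constants do not depend on $\lambda$. Set $w$ to zero on atypical pairs. By Cauchy–Schwarz, (A.2) still holds for local $k$ with $2\omega$ in place of $\omega$. Write $w_j\equiv w\mathbb 1\{S=s_j\}$, and abbreviate $\phi=\phi(d(T))$ and $h=h(k/n)$.

**Proof of Theorem 2.** Choose $\sigma^2<\sigma_{s_1}^2(c_L)$ and $V>V_{s_J}(c_L)$ with $V/\sigma^2<1$. This ratio can be made arbitrarily close to $\rho$. Part 1 of Lemma A.4 covers every sufficiently large $a$. If $\rho<4/\pi^2$, part 2 covers any given $a>(1-\pi^2\rho/4)^{-1}$. Fix an $a$ covered by either part.

Choose $\ell$ so that $\epsilon\equiv4^{-\ell}$ lies in $(n^{-1/2}/4,\,n^{-1/2}]$, and let $k_*$ be the integer nearest to $my_\ell/s_J$. Then $k_*-c_Lm\asymp n^{3/4}$, so $k_*/n\to c_L$ and every local integer is admissible.

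Put $x_j\equiv\phi(s_jc_L)$ for $j<J$, and $x_J\equiv\phi(y_\ell)$. On typical pairs at $s_j$ with $j<J$, we have $\phi=x_j$. On typical pairs at $s_J$, $d(T)$ is within $O(n^{-2/5})$ of $y_\ell$, while all other ramps are at distance $\gtrsim n^{-1/4}$. Hence $x_J\le\phi\le x_J+\epsilon$, and

$$
\phi=x_J\ \text{ if }T<s_Jk_*-2\sqrt n,\qquad\phi=x_J+\epsilon\ \text{ if }T>s_Jk_*+2\sqrt n.\tag{A.8}
$$

The polynomials $P_1(v)\equiv\prod_{j>1}(v-x_j)$ and $P_2(v)\equiv\prod_{j<J}(v-x_j)$ are monic of degree $J-1$. Taking inner products of (A.2) with their coefficient vectors gives

$$
P_1(x_1)\,\mathbb E_k[w_1]+\mathbb E_k[w_JP_1(\phi)]=h+O(\omega),\qquad\mathbb E_k[w_JP_2(\phi)]=h+O(\omega).\tag{A.9}
$$

Let $\beta\equiv P_1(x_J+\epsilon)/P_2(x_J+\epsilon)\asymp n^{-1/2}$. Extending $\mathbb E_k[w_1]$ and $h$ to complex $k=k_*+\zeta\sqrt n$, define

$$
g(\zeta)\equiv\frac{h-P_1(x_1)\,\mathbb E_k[w_1]}{\beta h}.
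$$

This function is holomorphic for $|\zeta|\le2\log n$, where $h$ is bounded away from zero. Part 1 of Lemma A.3 at $s_1$ gives $|g(\zeta)|\lesssim\lambda\sqrt n\,e^{y^2/(2\sigma^2)}$. At lattice points, (A.9) gives

$$
g(x)=\frac{\mathbb E_k[w_JP_1(\phi)]}{\beta h}+O(\omega\sqrt n),\qquad
g(x)-1=\frac{\mathbb E_k[w_J(P_1-\beta P_2)(\phi)]}{\beta h}+O(\omega\sqrt n).
$$

Both $P_1(\phi)/\beta$ and $(P_1-\beta P_2)(\phi)/\beta$ are bounded on typical pairs at $s_J$. The first vanishes in the first case of (A.8), and the second vanishes in the second case. Part 2 of Lemma A.3 at $s_J$, with any $V'\in(V_{s_J}(c_L),V)$, yields

$$
\big|g(x)-\mathbb 1\{x>0\}\big|\lesssim\lambda\big(e^{-x^2/(2V')}+n^{-(a-1)/2}\big).\tag{A.10}
$$

Let $\tau\equiv\lceil\sqrt n\rceil/\sqrt n\in[1,2]$ and $g_n(\zeta)\equiv\{g(\zeta+\tau)-g(\zeta)\}/\lambda$. By (A.10), $g_n$ satisfies (A.7) at all lattice points with $|x|\le\log n$. Use Lemma A.4 for $|x|\le\eta\sqrt{\log n}$, and (A.7) for larger $|x|$. This gives $|g_n(x)|\lesssim n^{-\eta_1}$ at all these lattice points, for some $\eta_1\in(0,(a-1)/2]$.

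Now take $j\equiv\lfloor\frac12\log n\rfloor$. By (A.10) and a telescoping sum,

$$
1-O(\lambda n^{-\eta_1})\le|g(j\tau)-g(-j\tau)|\lesssim\lambda n^{-\eta_1}\log n .
$$

This is impossible for $\lambda=2Kn^{\eta_1/2}$ and large $n$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 3.** Write $\bar d\equiv c_0s_2$, and let $\phi(x)\equiv\min\{x,\bar d\}$ in this proof. Since $\bar d>s_1$, we have $\phi(cs_1)<\phi(cs_2)$ for $0<c\le1$. This verifies Assumption 3.

Let $k_*\equiv\lfloor c_0m\rfloor$. Choose $V_{s_2}(c_0)<V<\sigma^2<\sigma_{s_1}^2(c_0)$, and take $a$ as in part 1 of Lemma A.4. By (A.2), at lattice points,

$$
\mathbb E_k[w_1]+\mathbb E_k[w_2]=O(\omega),\qquad
g(x)\equiv\mathbb E_k[w_1(\phi-\bar d)]-h=\mathbb E_k[w_2(\bar d-\phi)]+O(\omega).\tag{A.11}
$$

The function $g$ is a polynomial in $x$, and $\bar d-\phi$ vanishes when $S=s_2$ and $T>s_2k_*+2\sqrt n$. By Lemma A.3, $g/\lambda$ satisfies the hypotheses of part 1 of Lemma A.4. So $|g(x)|\lesssim\lambda/\sqrt n$ at some lattice point with $-x\asymp\sqrt{\log n}$.

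At the corresponding $k$, we have $\bar d-s_2k/m\asymp\sqrt{\log n/n}$. Given $S=s_2$, the $L^2$ distance between $\phi$ and $s_2k/m$ is $O(n^{-1/2})$. The second relation in (A.11) therefore gives $|\mathbb E_k[w_2]|\lesssim\lambda/\sqrt{\log n}$. The first relation gives the same bound for $|\mathbb E_k[w_1]|$.

Given $S=s_1$, $\phi$ is within $O(n^{-1/2})$ of $s_1k/m$ in $L^2$. Hence

$$
h=\mathbb E_k[w_1(\phi-\bar d)]-g(x)=O\big(\lambda/\sqrt{\log n}\big).
$$

Since $h$ is bounded away from zero, no good function exists when $\lambda$ is a small multiple of $\sqrt{\log n}$. Apply Lemma A.2. ∎

### A.5 Proofs for Section 4

The notation of Section 4 applies again from here on.

**Proof of Lemma 1.** Given $Z_i=z$ and all types and coefficients, the law of $(S,M_i,T_i)$ depends only on $k$. Since $\mathbb E[H_i(b_i-\vartheta)]=0$, it follows that

$$
\mathbb E[A_i\mathcal Z_i\mathbf f(\bar D_i)']=\mathbb E[A_i]\{\mathbb I+O(B_n)\},\qquad\mathbb E\xi_g=O(B_n).
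$$

Also $\mathbb E[A_i]$ is bounded away from zero. By Jensen's inequality, the within-group averages in (3) have uniformly integrable squared norms, whatever the dependence within a group. Chebyshev's inequality across groups gives

$$
\widehat\vartheta-\vartheta=\{\mathbb I+o_{\mathbb P}(1)\}\,G^{-1}\sum_g\xi_g,
$$

and hence the expansion. Because it holds along every sequence of distributions, it also gives the bound on $\mathcal R$. Uniform integrability implies the Lindeberg condition. ∎

**Proof of Theorem 4.** Since $\rho>1$, we have $s_J<1$, so $t_j\le m$ for large $n$. Assumption 3 and compactness show that the $\mathbf a_j$ are well defined and uniformly bounded. The ordering of the neighbors is uniform and independent of $M$, and $T=T(M)$.

*Bias.* On the event $\tau(t_j)=M$ we have $T=t_j$. Summing over the values of $M$ cancels $q(M)$, so

$$
\mathbb E_k[\mathcal Z\,\mathbf f(T/m)']=\mathbb E_k\Big[\sum_j\mathbf a_j\mathbf f(t_j/m)'\,\mathbb 1\{\tau(t_j)\in I_j\}\Big].
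$$

The sum equals $\mathbb I$ if $\tilde c\ge c_-$ and $\tau(t_j)\in I_j$ for every $j$. For a small enough constant $\gamma'>0$, both conditions hold when $\max_r|T(r)-rk/m|\le\gamma'm$. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $2me^{-2\gamma'^2m}$. Thus $B_n=e^{-\Omega(n)}$.

*Moments.* Define

$$
\alpha_j\equiv\frac{c_-s_0}{(1-c_-)s_j(s_j-s_0)},\qquad\beta_j\equiv\frac1{s_j(1-s_j)}.
$$

The inequality $2\alpha_j>\beta_j$ is equivalent to $(1+c_-)s_0(1-s_j)>(1-c_-)s_j(1-s_0)$. This holds for every $j$ by the choice of $(s_0,c_-)$. Choose $p>2$ and $\epsilon>0$ with $p(\alpha_j-\epsilon)>(p-1)(\beta_j+\epsilon)$ for all $j$.

Condition on $M=r\in I_j$ and $T=t$. Put $x\equiv r-s_jm$ and $\widehat c\equiv t/r$. After averaging over $W$, the norm of the $j$th term of (4) is at most a constant times

$$
\frac1{q(r)\sqrt m}\;\mathbb P\big(|s_jm\tilde c-t|\le3\sqrt m,\ \tilde c\ge c_-\ \big|\ M=r,\,T=t\big).\tag{A.12}
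$$

The event in (A.12) is empty unless $\widehat c\ge c_--O(\gamma)$. It also implies

$$
|T(r_0)-r_0\widehat c\,|\ge(s_0/s_j)\,\widehat c\,|x|-4\sqrt m .
$$

Conditionally, $T(r_0)$ is hypergeometric, with mean $r_0\widehat c$ and variance at most

$$
m\big\{s_0\widehat c(1-\widehat c)(s_j-s_0)/s_j+O(\gamma)\big\}.
$$

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), so Bernstein's inequality applies with this variance. Recall that $|x|\le\gamma m$, and note that $\widehat c/(1-\widehat c)$ increases with $\widehat c$. For small $\gamma$, the probability in (A.12) is therefore $\lesssim\exp\{-(\alpha_j-\epsilon)x^2/(2m)\}$.

The law $q$ puts a fixed positive weight on Binomial$(m,s_j)$. For small $\gamma$, Stirling's formula gives $q(r)\gtrsim m^{-1/2}\exp\{-(\beta_j+\epsilon)x^2/(2m)\}$. Combining the two bounds,

$$
\mathbb E_k\|\mathcal Z\|^p\lesssim\sum_j\sum_{r\in I_j}m^{-1/2}\exp\Big\{-\big[p(\alpha_j-\epsilon)-(p-1)(\beta_j+\epsilon)\big]\frac{x^2}{2m}\Big\}\lesssim1 .
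$$

This gives uniform integrability. ∎

**Proof of Theorem 5.** Write $c\equiv k/m$, and let $N_j$ be the centered normal law with variance $v_j$. Note that $\rho_0v_1=v_J\le v_j\le v_1$, and that each $\Phi_j$ is bounded and Lipschitz on $\mathbb R$.

*Step 1: Normal approximation.* The Wasserstein-1 distance between Binomial$(k,s)$ and the normal law with the same mean and variance is bounded by a constant that depends only on $s$ (Goldstein, 2010). Moreover,

$$
\widehat u=\sqrt c+\frac{\widehat u^2-c}{2\sqrt c}+O\big((\widehat u^2-c)^2\big).
$$

Hence, for every $L$-Lipschitz function $\Phi$,

$$
\mathbb E_k[\Phi(\widehat u)\mid S=s_l]=(\Phi*N_l)(\sqrt c)+O(L/m).\tag{A.13}
$$

In particular, $Q_k=\sum_j\mu_j(\Phi_j*N_j)(\sqrt c)+O(1/m)$. By Assumption 3, both $F\equiv Q_k^{-1}$ and $\widehat F$ are uniformly bounded.

*Step 2: Kernel bounds.* For a kernel $\mathcal K$ with Fourier transform $\widehat{\mathcal K}$, Cauchy–Schwarz and Plancherel's identity give

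$$
\int(1+\sqrt m|u|)\,|\mathcal K(u)|\,du\lesssim\big\|\widehat{\mathcal K}(\sqrt m\,\cdot)\big\|_{H^2},\tag{A.14}
$$

where $H^2$ is the Sobolev norm with two derivatives. For $\mathcal K_{jl}$, the right side is at most a power of $\log m$ times $m^{(1-\rho_0)(1-\varepsilon)/2}$. It is therefore $O(\Lambda)$, where

$$
\Lambda\equiv m^{(1-\rho_0)(1-\varepsilon/2)/2}=o(\sqrt m).
$$

Since $\int\mathcal K_{jl}=1$, the function $\Phi_j*\mathcal K_{jl}$ is $O(\Lambda)$-Lipschitz and uniformly within $O(\Lambda/\sqrt m)$ of $\Phi_j$. It follows that $E_1\equiv\widehat F-F$ and $E_2\equiv\widehat Q-Q_k$ have $L^4$ norms $O(1/\sqrt m)$ and $O(\Lambda/\sqrt m)$.

*Step 3: Bias of $\widehat Q$.* Let $\mathcal K_0$ be the kernel with Fourier transform $\chi(x\sqrt{v_1/\log m})$. Then $\mathcal K_{jl}*N_l=N_j*\mathcal K_0$, and (A.13) gives

$$
\mathbb E_k[E_2\mid S]=\sum_j\mu_j\big\{\Phi_j*(N_j*\mathcal K_0-N_j)\big\}(\sqrt c)+O(\Lambda/m).
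$$

The kernel $\mathcal K_0$ integrates to one and has first absolute moment $O((n\log n)^{-1/2})$. Since $\Phi_j*N_j$ is Lipschitz, the sum is $O((n\log n)^{-1/2})$.

If $\rho_0>0$, the kernel $N_j*\mathcal K_0-N_j$ integrates to zero. Its transform contains the factor $e^{-v_jx^2/2}$ and vanishes for $v_1x^2\le(1-2\varepsilon)\log m$. By (A.14), its first absolute moment is $O(m^{-(1+\rho_0)/2+\varepsilon})$, and so is the sum. If $\rho_0=0$, this second bound follows from the first. The remainder $\Lambda/m$ is smaller than both bounds.

*Step 4: Conclusion.* Direct multiplication gives

$$
2\widehat F-\widehat F\widehat Q\widehat F-F=-E_1Q_kE_1-\widehat FE_2\widehat F .
$$

This equals $-FE_2F$ plus a remainder with $L^2$ norm $O(\Lambda/m)$. Also $(\mathbf f\mathbf f')(T/m)$ is within $O(m^{-1/2})$ of $(\mathbf f\mathbf f')(cS)$ in $L^2$. Therefore

$$
\mathbb E_k[\mathcal Z\,\mathbf f(T/m)']-\mathbb I=-\mathbb E_k\big[F\,\mathbb E_k[E_2\mid S]\,F\,(\mathbf f\mathbf f')(cS)\big]+O(\Lambda/m),
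$$

and Step 3 gives the bound on $B_n$.

Finally, $\max_k\mathbb E_k\|\mathcal Z-\mathcal Z^*\|^2\lesssim\Lambda^2/m\to0$, and $\mathcal Z^*$ is bounded. This gives uniform integrability. It also shows that the centered sums in Lemma 1 for $\mathcal Z$ and $\mathcal Z^*$ differ by $o_{\mathbb P}(G^{-1/2})$. Under either growth condition $\sqrt GB_n\to0$, so the two estimators differ by $o_{\mathbb P}(G^{-1/2})$. ∎
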